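# Stable Phase Retrieval from One Random Illumination, without Object Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** One oversampled diffraction pattern, taken under random phase illumination, is shown to determine stably every complex-valued object of bounded contrast that is not white noise. No support, positivity or sector constraint is used. The noise may be adversarial, its admissible level does not depend on the number of pixels, and the reconstruction takes polynomial time. For objects with independent uniform phases no such reconstruction exists. With two patterns, or with one pattern and a real object, white objects are covered too. If in these two cases the object also reaches the edges of its frame, the problem is globally Lipschitz stable with a constant independent of the number of pixels, and a block version of Error Reduction converges geometrically to the noise floor. The proofs rest on an irreducibility theorem for the infinite speckle field, which forces every approximate solution to be a multiple of the object plus white noise.

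## 1. Introduction

In two or more dimensions the Fourier magnitude determines a generic object up to global phase, shift and conjugate inversion [3, 13]. This uniqueness can be extremely ill-conditioned [2]. Fannjiang [9] moved the randomness from the object to the illumination. He proved that the $z$-transform of a given object, with support of rank at least two, then becomes almost surely irreducible. He deduced uniqueness from one pattern under constraints such as positivity, and from two patterns without constraint.

His experiments suggested much more, namely that random illumination makes the problem stable and easy to solve. Irreducibility of a polynomial gives no bound on either point. Our aim is to prove both, and to show that for one pattern the constraints can be dropped.

Fix $d\ge2$, an oversampling factor $\sigma>2$ and a contrast bound $\mu\ge1$. Let
$$\mathcal N=\{-n,\dots,n\}^d,\quad N=|\mathcal N|,\qquad m=\lceil\sigma(2n+1)\rceil,\quad \mathcal M=(\mathbb Z/m\mathbb Z)^d,\quad M=m^d .$$
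Both grids carry the uniform probability measure. The norms $\|\cdot\|=\|\cdot\|_2$ and $\|\cdot\|_1$, the inner product, and the *density* of a set refer to it. Put $\xi_p=2\pi p/m\in Q=[-\pi/\sigma,\pi/\sigma]^d$ and
$$\Phi g(x)=N^{-1/2}\sum_{p\in\mathcal N}g(p)e^{-i\xi_p\cdot x},\qquad Ag=\Phi(\lambda g).$$
The illumination $\lambda$ is known, and its entries are independent and uniform on the unit circle. Both $\Phi$ and $A$ are isometries.

An *object* is a deterministic array $f:\mathcal N\to\mathbb C$ with $\|f\|=1$ and $|f|\le\mu$. Its field is $F=Af$, and the data are an array $b\ge0$ close to $|F|$. Errors are measured by $\operatorname{dist}(g,f)=\min_\theta\|g-e^{i\theta}f\|$. With $S_kg=g(\cdot+k)$, arrays being extended by zero, define
$$\mathcal C_f(k)=\langle S_kf,f\rangle,\qquad \gamma(f)=\max_{k\ne0}|\mathcal C_f(k)| .$$
Thus $\gamma(f)\approx0$ means that $f$ is white, while $\gamma(f)\approx1$ if most neighboring pixels are alike. Summing over $k$ gives $\gamma(f)\ge2^{-d}(|\langle f,1\rangle|^2-1/N)$. Hence $\gamma$ is bounded below for nonnegative objects, and for objects with values in a fixed sector of opening less than $\pi$.

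We prove the following, with constants independent of $N$.

* If $\gamma(f)\ge\gamma_0$, one pattern with relative noise $\delta(\varepsilon,\gamma_0)$ determines $f$ to accuracy $\varepsilon$ (Theorem 3). The reconstruction takes polynomial time, and $O(N\log N)$ operations if the mean of $f$ is bounded away from zero (Theorem 5).
* With two patterns, or one pattern and a real object, no condition on $\gamma$ is needed. For tightly framed objects the error is at most a constant times the residual (Theorem 4), and an algorithm attains this bound (Theorem 6).

The closest rigorous results in this model are those of Chen, Fannjiang and Liu [6, 7]. They prove local convergence of projection algorithms, with no bound on the rate or the basin as $N$ grows. Global guarantees for random masks have used $O(\log^4N)$, $O(\log^2N)$ and finally $O(\log N)$ patterns [5, 11, 17], with stability up to logarithmic factors [4]. Those theorems allow arbitrary signals and do not oversample. A few specially designed masks also suffice, under other assumptions on the signal [18].

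Hu et al. [15] recently found, in simulations and experiments, that one coded pattern and an image denoiser recover a complex object. They attribute this to the noise-like appearance of the false solutions, and [16] estimates the total variation of the twin image. That explanation is theirs. Theorem 2 proves it for all approximate solutions at once.

Our constants come from compactness and are not explicit. The same is true of the finite tables used by the algorithms, so we make no claim about practical running times.

Section 2 describes the ambiguities. Section 3 treats irreducibility, Section 4 stability and Section 5 algorithms. We conclude in Section 6. Two longer proofs are given in the appendices.

## 2. Approximate ambiguities

Constants may depend on $d,\sigma,\mu$ but never on $n$, which is always assumed large.

Let $\lambda_1=\lambda$. Let $\lambda_2$ be either an independent copy of $\lambda$ or the conjugate $\bar\lambda$, and define $A_i,F_i$ accordingly. *Every statement on two patterns covers both choices.* For $\lambda_2=\bar\lambda$ and real $g$ we have $|A_2g|(x)=|A_1g|(-x)$. So one pattern of a real object is a special case of two patterns. For both choices, $D=\bar\lambda_1\lambda_2$ has independent uniform phases.

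We use concentration on the torus [19]: a real function of independent uniform phases that is $L$-Lipschitz for the Euclidean metric satisfies
$$\mathbb P\{|\Psi-\mathbb E\Psi|>s\}\le2e^{-cs^2/L^2}.\tag{1}$$
Note that $\lambda\mapsto F$ is $\mu N^{-1/2}$-Lipschitz.

The classical ambiguities replace $F$ by $e^{i(\theta+\omega\cdot x)}F$ or by $e^{i(\theta+\omega\cdot x)}\bar F$. An approximate solution can make different choices in different parts of the detector, as observed in [12] for stagnating algorithms. To describe this, let $R$ be a power of two and cut each axis of $\mathcal M$ into intervals of length $R$ or $R+1$. Their products are the *blocks* $B$, with first corners $x_B$.

A *patchwork of $F$ of height $L$* is a field $X=aF+a'\bar F$ in which, on every block, each of $a,a'$ has the form $\zeta e^{i\omega\cdot(x-x_B)}$ with $|\zeta|\le L$. The parameters may depend on $\lambda$ in any way. Define
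$$\Gamma(X,Y)=\langle A_1^*X,A_2^*Y\rangle-\langle X,F_1\rangle\langle F_2,Y\rangle .$$

**Proposition 1.** *Given $\varepsilon>0$ and $L\ge1$ there are $T,c,R_0$ such that for $R\ge R_0$ the following holds with probability at least $1-e^{-cN}$. For all patchworks $X,X'$ of $F$ and $Y$ of $F_2$ of height $L$:*

(a) $|\langle A^*X,1\rangle-\langle X,F\rangle\langle f,1\rangle|\le\varepsilon$;

(b) $|\langle S_kA^*X,A^*X'\rangle-\langle X,F\rangle\langle F,X'\rangle\mathcal C_f(k)|\le\varepsilon$ *for all* $k\neq0$;

(c) $|\Gamma(X,Y)|\le\varepsilon$;

(d) *on any set of density $s$, the fields $A_2A_1^*X$ and $A_1A_2^*Y$ have norm at most $\varepsilon+T\sqrt s$. In particular so do $F_2$ and $F_1$.*

*Proof.* First let $a,a'$ be deterministic. Put $y=\Phi^*X$ and $g=A^*X=\bar\lambda y$. With $\hat a(k)=M^{-1}\sum_xa(x)e^{2\pi ik\cdot x/m}$,
$$y(p)=\sum_{s\in\mathcal N}\Big(\hat a(p-s)\lambda(s)f(s)+\hat a'(p+s)\overline{\lambda(s)f(s)}\Big).$$

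*Means.* Write $\alpha_X=\hat a(0)$. Orthogonality of the monomials in $\lambda$ gives $\mathbb Eg=\alpha_Xf$, and so $\mathbb E\langle X,F\rangle=\alpha_X$.

Let $g'=A^*X'$. For $p\ne q$, the only monomials common to $g(p)$ and $g'(q)$ are $1$ and $\bar\lambda(p)\bar\lambda(q)$. Take $p=q+k$ and average over $q$. The first monomial contributes $\alpha_X\bar\alpha_{X'}\mathcal C_f(k)$. The second contributes at most $L^2\mu^2/N$, since $\sum_q|\hat a'(2q+k)|^2\le L^2$ and likewise for $X'$.

For either choice of $\lambda_2$, the only monomial common to $g(p)$ and $A_2^*Y(p)$ is $1$. Hence $\mathbb E\langle g,A_2^*Y\rangle=\alpha_X\bar\alpha_Y$.

*Concentration.* Each $y(p)$ is a sum of independent centered terms, and $\mathbb E|y(p)|^4\le CL^4$. The same bound holds for $A_2g(x)=\Phi(Dy)(x)$. To see this, multiply $\lambda_1$ and $\lambda_2$ by one array of independent signs. Their joint law and $D$ are unchanged, and $A_2g(x)$ becomes a Rademacher sum whose coefficients have Euclidean norm at most $2L\mu$.

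Let $y_T$ be $y$ projected pointwise onto the disc of radius $T$. Both $\|y-y_T\|$ and $\|(|A_2g|-T)_+\|$ have mean at most $CL^2/T$. Moreover $\|y\|\le2L$, and $\|y-y_T\|$, $\bar\lambda y_T$ and $Dy_T$ are $C(L+T)N^{-1/2}$-Lipschitz functions of the phases.

Take $T$ large and apply (1) with $y_T$ in place of $y$. Outside probability $e^{-c_1N}$, with $c_1=c_1(\varepsilon,L)$, each inner product in (a)–(c) is within $\varepsilon/(20L)$ of its mean, and $\|(|A_2g|-T)_+\|\le\varepsilon/2$. This and the symmetric bound for $Y$ give (a)–(d) with $\varepsilon/2$.

*Union bound.* The pairs $(a,a')$ have a net of mesh $\varepsilon/(100L)$ in the supremum norm with at most $\exp(CNR^{-d}\log(LR/\varepsilon))$ elements. For large $R$ this is below $e^{c_1N/4}$. ∎

**Remark 1** (white objects). Let $|f|=1$ with independent uniform phases, so that $\gamma(f)\to0$ in probability. Put $f^\natural(p)=\overline{\lambda(p)\lambda(-p)f(-p)}$. Given $\lambda$, the map $f\mapsto f^\natural$ preserves the law and the data, while $\langle f,f^\natural\rangle\to0$. So every estimator based on one noiseless pattern errs by more than $1/2$ with probability at least $1/2-o(1)$.

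**Remark 2** (a sector constraint does not give Lipschitz stability). Take $f=1$ and $h=i\bar\lambda(S_{e_1}\lambda+S_{-e_1}\lambda)$. Then $Ah=2i\cos(2\pi x_1/m)F+O(n^{-1/2})$ in norm. The array $g=1+n^{-1/2}h$ lies in any fixed open sector around $1$. Its residual $\||Ag|-|F|\|$ is $O(1/n)$, but $\operatorname{dist}(g,f)\sim\sqrt{2/n}$ in probability.

## 3. Irreducibility of the speckle field

Let $\mathcal H$ be the Hilbert space of entire functions $H(z)=u(e^{-i\xi\cdot z})$, with $u$ a distribution in $\xi$ supported in $Q$, for which
$$\|H\|_w^2=\sum_{x\in\mathbb Z^d}(1+|x|)^{-d-1}|H(x)|^2<\infty .$$
We call $\operatorname{supp}u$ the spectrum of $H$, and write $H^*(z)=\overline{H(\bar z)}$. For a finite set $\Omega$ we write $|H|_\Omega^2=\sum_{x\in\Omega}|H(x)|^2$.

A function with spectrum in $2Q\subset(-\pi,\pi)^d$ obeys the sampling formula $H(z)=\sum_xH(x)\varphi(z-x)$, where $\varphi$ is the transform of a smooth cutoff. So it is determined by its values on $\mathbb Z^d$. The formula also gives, for $H\in\mathcal H$,
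$$|H(z)|+|\nabla H(z)|\le C\|H\|_w(1+|z|)^Ce^{C|\operatorname{Im}z|},\tag{2}$$
and shows that weak convergence in $\mathcal H$ implies locally uniform convergence on $\mathbb C^d$.

The *profile* of an object is $\rho_f=N^{-1}\sum_p|f(p)|^2\delta_{\xi_p}$. As $n\to\infty$, all weak limits of profiles lie in the compact set $\mathcal P$ of probability densities on $Q$ bounded by $\mu^2/|Q|$.

We fix $\rho\in\mathcal P$ and let constants depend on it. We say that $f$ is *near $\rho$* if $n$ is large and $\rho_f$ lies in a small neighborhood of $\rho$, both depending on the constants already chosen. Finitely many such neighborhoods contain all profiles with $n$ large. So estimates proved near each $\rho$ hold with uniform constants.

The *speckle field* $Z\in\mathcal H$ is the circular Gaussian field with covariance $\int e^{-i\xi\cdot(x-x')}\rho(\xi)\,d\xi$. If $n\to\infty$ and $\rho_f\to\rho$, then $F\to Z$ in law in $\mathcal H$. This follows from the central limit theorem, with $\mathbb E|F(x)|^2=1$ controlling the tail of the norm.

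Let $Q_\rho$ be the smallest axis-parallel box containing $\operatorname{supp}\rho$, and $\xi^0$ its center. The twin $\widetilde H=e^{-2i\xi^0\cdot z}H^*$ has spectrum in $Q_\rho$ if $H$ does. Below, $r$ runs over powers of two, and an *$r$-box* is a lattice box with first corner $0$ and sides $r$ or $r+1$.

**Theorem 1.** *There are constants $C,\beta$ and bounded, weakly closed sets $\mathcal G_r\subset\mathcal H$ with the following properties.*

(i) *The ball of radius $r^{-\beta}$ about $Z$ lies in $\mathcal G_r$ with probability at least $1-Cr^{-1/2}$.*

(ii) *For $H\in\mathcal G_r$, every $r$-box $B$ and all $\zeta,\zeta'\in\mathbb C$, we have $|\zeta H+\zeta'\bar H|_B^2\ge\frac14|B|(|\zeta|^2+|\zeta'|^2)$.*

(iii) *Let $H\in\mathcal G_r$ for all large $r$. Then $H$ is irreducible: its zero set in $\mathbb C^d$ is connected and $\nabla H\ne0$ there. Furthermore, for $G\in\mathcal H$:*

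* *if $|G|=|H|$ on $\mathbb Z^d$, then $G=e^{i(\theta+\omega\cdot z)}H$ or $G=e^{i(\theta+\omega\cdot z)}H^*$ with $\theta,\omega$ real;*
* *if in addition $G$ has spectrum in $Q_\rho$, then $G=e^{i\theta}H$ or $G=e^{i\theta}\widetilde H$;*
* *if $Q_\rho=Q$ and $\operatorname{Re}(G\bar H)=0$ on $\mathbb Z^d$, then $G$ is a constant multiple of $H$.*

The proof is in Appendix A. By Borel–Cantelli, (iii) applies to $Z$ almost surely. That irreducibility implies uniqueness for band-limited functions is classical [21]. The gain here is that $Z$ does not depend on $n$, so compactness yields estimates that do not depend on $n$ either.

**Lemma 1.** *Fix $R$ and $\eta>0$. For every large enough power of two $R_1$, with $\Omega=[-R_1,R_1]^d\cap\mathbb Z^d$, the following holds for every $R$-box $B$ and every $F\in\bigcap_{R\le r\le R_1}\mathcal G_r$.*

(a) *Let $G\in\mathcal H$, $\|G\|_w\le R^d$ and $\big||G|-|F|\big|_\Omega\le1/R_1$. Then on $B$, $G$ is uniformly within $\eta$ of some $e^{i(\theta+\omega\cdot x)}F$ or $e^{i(\theta+\omega\cdot x)}\bar F$. If $G$ has spectrum in $Q_\rho$, one can take $e^{i\theta}F$ or $e^{i\theta}\widetilde F$.*

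(b) *If $Q_\rho=Q$, then for all $H\in\mathcal H$,*
$$\min_{\zeta,\zeta'}|H-\zeta F-\zeta'\bar F|_B\le\eta\|H\|_w+R_1\big||F+H|-|F|\big|_\Omega .$$

*Proof.* Take counterexamples, indexed by $j$, with $R_1\to\infty$. Along a subsequence $B$ is fixed and $F_j$ converges weakly to some $F_\infty\in\bigcap_{r\ge R}\mathcal G_r$.

In (a), a weak limit $G$ of the $G_j$ satisfies $|G|=|F_\infty|$ on $\mathbb Z^d$. Theorem 1(iii) gives a contradiction.

In (b), put $t_j=\|H_j\|_w>0$. We may assume that $H_j/t_j\to U$ weakly and $t_j\to t\in[0,\infty]$. The left side is $O(t_j)$, so $(|F_j+H_j|-|F_j|)/t_j\to0$ at each lattice point. There are three cases:

* if $t=\infty$, then $U=0$;
* if $0<t<\infty$, then $|F_\infty+tU|=|F_\infty|$ on $\mathbb Z^d$;
* if $t=0$, then $\operatorname{Re}(U\bar F_\infty)=0$ on $\mathbb Z^d$.

In each case $U=\zeta F_\infty+\zeta'F_\infty^*$. Thus $|H_j/t_j-\zeta F_j-\zeta'\bar F_j|_B\to0$, although it exceeds $\eta$. ∎

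For a field $H$ on $\mathcal M$ put $H_B=H(x_B+\cdot)$. Then
$$\sum_B\|H_B\|_w^2\le CM\|H\|^2,\qquad\sum_B|H_B|_\Omega^2\le|\Omega|M\|H\|^2 .\tag{3}$$
Every $F_B$ has the law of $F$. If $\chi:\mathcal H\to[0,1]$ is $L$-Lipschitz and $0\le w_B\le L$ are fixed weights, (1) and (3) give
$$\mathbb P\Big\{M^{-1}\sum_Bw_B\big(\chi(F_B)-\mathbb E\chi(F)\big)>s\Big\}\le2e^{-cs^2N/L^4}.\tag{4}$$

Call $B$ *$r$-bad* if $F_B\notin\mathcal G_r$. Call it *bad* if it is $r$-bad for some $R\le r\le R_1$, and *good* otherwise. Let $\chi_r(H)=(1-r^\beta\operatorname{dist}_{\mathcal H}(H,\mathcal H\setminus\mathcal G_r))_+$. For $f$ near $\rho$, Theorem 1(i) gives $\mathbb E\chi_r(F)\le Cr^{-1/2}$ for $R\le r\le R_1$. By (4), with probability at least $1-e^{-cN}$,
$$\text{the $r$-bad blocks have density at most }Cr^{-1/2}\qquad(R\le r\le R_1).\tag{5}$$
Here $C$ does not depend on $R$ or $R_1$.

## 4. Stability

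### 4.1. All ambiguities are white

**Theorem 2.** *For every $\varepsilon>0$ there are $\delta,c,n_0$ such that for $n\ge n_0$ and every object $f$ the following holds with probability at least $1-e^{-cN}$. Every $g:\mathcal N\to\mathbb C$ with $\||Ag|-|F|\|\le\delta$ satisfies*
$$\max_{k\ne0}\big|\mathcal C_g(k)-|\langle g,f\rangle|^2\,\mathcal C_f(k)\big|\le\varepsilon .\tag{6}$$
*If also $\||A_2g|-|F_2|\|\le\delta$, then $\operatorname{dist}(g,f)\le\varepsilon$.*

In words, the component of $g$ along $f$ accounts for all the correlation between distinct pixels of $g$.

*Proof.* Let $\eta$ be small, and apply Proposition 1 with accuracy $\eta$ and height $1$. Take $R\geq R_0$ with $TR^{-1/4}\le\eta$, and then $R_1$ from Lemma 1. Put $G=Ag$.

Discard the bad blocks, the blocks with $\|G_B\|_w>R^d$, and those with $\big||G_B|-|F_B|\big|_\Omega>1/R_1$. By (3) and (5), the discarded blocks have density at most $CR^{-1/2}$ once $\delta\le\eta$ is small enough. By Proposition 1(d), $F$ has norm $O(\eta)$ on them, and hence so does $G$.

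On the other blocks Lemma 1(a) applies. Therefore $G$ is within $O(\eta)$ of a patchwork of height $1$. Since $g=A^*G$, Proposition 1(b) gives (6) with $O(\eta)$ on the right.

With two patterns, apply this to $A_2g$ as well. Proposition 1(c) gives $\|g\|^2-|\langle g,f\rangle|^2=O(\eta)$. Since $|\|g\|-1|\le\delta$, we get $\operatorname{dist}(g,f)^2=O(\eta)$. ∎

### 4.2. One pattern and no constraint

**Theorem 3.** *For all $\varepsilon,\gamma_0>0$ there are $\delta,c,n_0$ such that for $n\ge n_0$ and every object with $\gamma(f)\ge\gamma_0$ the following holds with probability at least $1-e^{-cN}$. For all data with $\|b-|F|\|\le\delta$, every $g$ with*
$$\||Ag|-b\|\le\delta,\qquad\gamma(g)\ge\gamma(f)-\delta$$
*satisfies $\operatorname{dist}(g,f)\le\varepsilon$. In particular this holds for every maximizer of $\gamma(g)$ subject to $\||Ag|-b\|\le\delta$.*

*Proof.* For small $\delta$, Theorem 2 with accuracy $\eta$ gives
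$$\gamma(f)-\delta\le\gamma(g)\le|\langle g,f\rangle|^2\gamma(f)+\eta .$$
Thus $|\langle g,f\rangle|^2\ge1-(\delta+\eta)/\gamma_0$, while $\|g\|\le1+2\delta$. Take $\eta$ and $\delta$ small. ∎

### 4.3. Two patterns, or real objects

Fix any function $\kappa:(0,1]\to(0,1]$. An object is *$(\kappa,\tau)$-tight* if, for each $t\in[\tau,1]$, each of the $2d$ slabs $\{\pm p_j\ge(1-t)n\}$ carries at least the fraction $\kappa(t)$ of $\sum_p|f(p)|^2$. Objects whose modulus is bounded below on the inscribed ball are examples.

**Theorem 4.** *Given $\kappa$ there are $\tau,C,c,n_0$ such that for $n\ge n_0$ and every $(\kappa,\tau)$-tight object, with probability at least $1-e^{-N^c}$,*
$$\operatorname{dist}(g,f)\le C\sum_{i=1,2}\big\||A_ig|-|F_i|\big\|\qquad\text{for all }g:\mathcal N\to\mathbb C .$$

**Corollary 1.** *If $f$ is also real, then with the same probability $\min_\pm\|g\pm f\|\le2C\||Ag|-|F|\|$ for all real $g$. If $f,g\ge0$, the left side is $\|g-f\|$.*

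The corollary is the case $\lambda_2=\bar\lambda$. By Remark 2, realness cannot be weakened to a sector constraint.

Let $V_i$ be the space of fields that are a linear combination of $F_i$ and $\bar F_i$ on each good block of $F_i$, and arbitrary on the bad blocks. Let $P_i$ be the orthogonal projection onto $V_i$. We need Proposition 1(c) on these spaces, with no bound on the height.

**Proposition 2.** *Given $\rho$ and $\varepsilon>0$, for all large $R$, all $R_1\ge R$ and $f$ near $\rho$, with probability at least $1-e^{-N^c}$,*
$$|\Gamma(X,Y)|\le\varepsilon\|X\|\|Y\|\qquad(X\in V_1,\ Y\in V_2).$$

The proof is in Appendix B.

*Proof of Theorem 4.* As $\tau\to0$ and $n\to\infty$, the profiles of tight objects accumulate on the set of $\rho\in\mathcal P$ that satisfy the slab conditions for all $t>0$. This set is compact and its members have $Q_\rho=Q$. So it suffices to work near one such $\rho$.

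Let $\nu$ be the sum of the two residuals. Rotate $g$ so that $\langle g,f\rangle\ge0$. Put $h=g-f$, and let $h_\perp$ be its component orthogonal to $f$. From $|\|g\|-1|\le\nu$ we get $|\langle h,f\rangle|\le\nu+\|h_\perp\|$, so
$$\|h\|^2\le3\|h_\perp\|^2+2\nu^2 .$$
Lemma 1(b) and (3) give $\|(I-P_i)A_ih\|\le C\eta\|h\|+C'\nu$, where only $C'$ depends on $R_1$. By Proposition 2,
$$\|h_\perp\|^2=\Gamma(A_1h,A_2h)\le(\varepsilon+C\eta)\|h\|^2+C'\nu\|h\| .$$
For small $\varepsilon$ and $\eta$ the two displays give $\|h\|\le C''\nu$. ∎

## 5. Algorithms

We count real arithmetic operations. The algorithms receive the illuminations and the data. They use finite tables that depend on the parameters of the theorems but not on $n$ or $f$.

### 5.1. Local phasing and synchronization

**Theorem 5.** *For all $\varepsilon,\gamma_0>0$ there are $\delta,c,n_0$ and a polynomial-time algorithm with the following property. Let $n\ge n_0$ and let $f$ be an object with $\gamma(f)\ge\gamma_0$. With probability at least $1-e^{-cN}$, for all data with $\|b-|F|\|\le\delta$, the output $g$ satisfies $\operatorname{dist}(g,f)\le\varepsilon$.*

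*For objects that also satisfy $|\langle f,1\rangle|\ge\gamma_0$, a variant needs only $O(N\log N)$ operations. With two patterns the hypothesis on $\gamma(f)$ can be dropped.*

*Proof.* Fix $\rho$ and a small $\eta$. Choose $R,R_1$ as in the proof of Theorem 2, but with height $2$. Among the functions with spectrum in $Q_\rho$ and $\|G\|_w\le R$, choose a finite $1/(4R_1)$-net $\mathcal L$ for $|\cdot|_\Omega$.

*Step 1: local phasing.* For each block choose $G\in\mathcal L$ minimizing $\big||G|-b_B\big|_\Omega$. On that block let $W$ have modulus $b$ and the phase of $G(\cdot-x_B)$.

The field $Z$ has spectrum in $Q_\rho$, so it is within $1/(4R_1)$ of $\mathcal L$ outside probability $CR^{-2}$. Apply (4) to a Lipschitz cutoff of the distance to $\mathcal L$, and use (3) and (5). If $\delta\le\eta$ is small enough, then outside a set of density $CR^{-1/2}$ each block has three properties: it is good, $F_B$ is within $1/(2R_1)$ of $\mathcal L$, and $\big|b_B-|F_B|\big|_\Omega\le1/(4R_1)$.

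On such a block the chosen $G$ satisfies the hypotheses of Lemma 1(a). On the remaining blocks we use Proposition 1(d). It follows that $\|W-X\|=O(\eta)$ for a field $X$ that equals some $e^{i\theta_B}F$ or $e^{i\theta_B}\widetilde F$ on each block. Twins are taken in the coordinate $x-x_B$.

For coefficients $u=(\zeta_B,\zeta_B')_B$ with real and imaginary parts in $[-1,1]$, let $W[u]=\zeta_BW+\zeta'_B\widetilde W$ on $B$. Call $u$ *pure* if on each block one coefficient is unimodular and the other is zero. Every $W[u]$ is within $O(\eta)$ of a patchwork of height $2$, and has norm at most $3$. For some pure $u$ it is within $O(\eta)$ of $F$.

*Step 2: a reference array.* We find an array $v$ such that, for some number $\alpha$ with $|\alpha|\ge c\gamma_0$,
$$\langle W[u],Av\rangle=\alpha\langle W[u],F\rangle+O(\eta)\qquad\text{for all }u.\tag{7}$$
If $|\langle f,1\rangle|\ge\gamma_0$, take $v=1$ and use Proposition 1(a).

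Otherwise let $k$ be a lag with $|\mathcal C_f(k)|\ge\gamma_0$, and consider the real bilinear form
$$\operatorname{Re}\langle S_kA^*W[u],A^*W[u']\rangle .$$
By Proposition 1(b) its maximum is at least $\gamma_0-O(\eta)$. Alon and Naor [1] give a deterministic polynomial-time algorithm that attains an absolute constant fraction of the maximum of any real bilinear form on a product of cubes. If it returns $(u,u')$, Proposition 1(b) shows that $\alpha=\mathcal C_f(k)\langle F,W[u']\rangle$ has modulus at least $c\gamma_0$. It also shows that $v=S_k^*A^*W[u']$ satisfies (7).

With two patterns, run Step 1 on each and use the form $\operatorname{Re}\langle A_1^*W_1[u],A_2^*W_2[u']\rangle$. By Proposition 1(c), $v=A_2^*W_2[u']$ satisfies (7) with $|\alpha|\ge c$.

*Step 3: synchronization.* Maximize $\operatorname{Re}\langle W[u],Av\rangle$ over pure $u$, and output $g=A^*W[u]$. The maximization is explicit and is done block by block. By (7), $|\langle g,f\rangle|\ge1-O(\eta/\gamma_0)$. Also $\|g\|\le\|b\|\le1+\delta$. Hence $\operatorname{dist}(g,f)^2=O(\eta/\gamma_0)$.

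*Step 4: selection.* Neither $\rho$ nor $k$ is known. Run Steps 1–3 for every lag and for every $\rho$ in a finite cover of $\mathcal P$. Let $\delta_1$ be the tolerance in Theorem 3. If $\eta,\delta$ are small, some candidate has residual at most $\delta_1$ and $\gamma(g)\ge\gamma(f)-\delta_1$. Among the candidates with residual at most $\delta_1$, return one with the largest $\gamma$. Theorem 3 applies to it. With two patterns, return the candidate of least residual and use Theorem 2.

When $v=1$, the whole procedure consists of a bounded number of fast Fourier transforms and $O(1)$ operations per block. ∎

### 5.2. Block Error Reduction

Error Reduction [10] fits the data one detector pixel at a time. We fit one block at a time, by a band-limited correction. Take $R$ from Proposition 2, take $R_1$ from Lemma 1 with $\eta^2$ in place of $\eta$, and set $K=R_1/\eta$.

> **Block step for a pattern $(A,b)$.** Given $g$, put $G=Ag$ and $s_B=\big||G_B|-b_B\big|_\Omega$.
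>
> 1. For each block find $U_B\in\mathcal H$ minimizing, to within $\eta^2s_B^2/|\Omega|$,
> $$J_B(U)=|U|^2_{B-x_B}+\eta^2\|U\|_w^2+K^2\big||G_B+U|-b_B\big|_\Omega^2 .$$
> 2. Put $G'=G+U_B(\cdot-x_B)$ on each block $B$, and return $A^*G'$.

The minimization costs $O(1)$ operations per block. Indeed $J_B(0)=K^2s_B^2$, so only the ball $\|U\|_w\le Ks_B/\eta$ matters. On it, $J_B/s_B^2$ is a Lipschitz function of the bounded finite-dimensional vector $(U|_\Omega,\|U\|_w)/s_B$, uniformly in $G$ and $b$. It is therefore enough to search $s_B\,\mathcal U$ for one fixed finite set $\mathcal U$.

A *sweep* is a block step for the first pattern followed by one for the second. It costs $O(N\log N)$ operations.

**Theorem 6.** *Given $\kappa$ there are $\tau,C,c,n_0$ and an algorithm with the following property. Let $n\ge n_0$ and let $f$ be $(\kappa,\tau)$-tight. With probability at least $1-e^{-N^c}$, for all data $b_1,b_2$ and all $j\geq1$, a polynomial-time initialization followed by $O(j)$ sweeps produces $g_j$ with*
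$$\operatorname{dist}(g_j,f)\le C(2^{-j}+\nu),\qquad\nu=\sum_{i=1,2}\|b_i-|F_i|\| .$$

For a nonnegative object, one pattern suffices and $\langle f,1\rangle\ge1/\mu$. The total cost is then $O(jN\log N)$.

*Proof.* Work near a profile with $Q_\rho=Q$. Below, $C$ does not depend on $\varepsilon,\eta,R,R_1$, while $C'$ may.

Consider one block step. Put $H=G-F$, $H'=G'-F$ and $e=\|H\|$. Comparing $U_B$ with $-H_B$ and using (3),
$$M^{-1}\sum_BJ_B(U_B)\le(1+C\eta^2)e^2+C'\nu^2 .$$
This bounds each of the three terms of $J_B$. Apply Lemma 1(b) to $H_B+U_B$ and use the bounds on the second and third terms. We obtain
$$\|(I-P)H'\|+\big|\|G'\|-1\big|\le C\eta e+C'\nu .\tag{8}$$
The bound on the first term reads $\|H'\|^2\le2\operatorname{Re}\langle H',H\rangle+C\eta^2e^2+C'\nu^2$. Since $|\langle H',H\rangle|\le\|H'\|\|PH\|+\|(I-P)H'\|e$, it follows that
$$\|H'\|\le2\|PH\|+C\sqrt\eta\,e+C'\nu .\tag{9}$$

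Now consider a sweep $g\to g'\to g''$, with $e=\operatorname{dist}(g,f)$ and $C'\nu$ small. The near-minimality of the $U_B$ is invariant under a global phase, so we may rotate the iterates freely. Assume then that $e=\|g-f\|$. Write
$$g'=f+A_1^*H'=(1+\zeta)f+h',\qquad \zeta=\langle H',F_1\rangle,\quad h'\perp f .$$
Then $|1+\zeta|^2-1=\|G'\|^2-1-\|H'\|^2+|\zeta|^2$. By (8) and (9),
$$\big||1+\zeta|-1\big|\le C(e+\eta)e+C'\nu .$$
For $Y\in V_2$ we have $\langle A_2h',Y\rangle=\Gamma(H',Y)$. So Proposition 2 and (8) give
$$\|P_2A_2h'\|\le C(\varepsilon+\eta)e+C'\nu .$$
Rotate $g'$ to make $1+\zeta$ positive, and apply (9) to the second step. The result is
$$\operatorname{dist}(g'',f)\le C(e+\varepsilon+\sqrt\eta)e+C'\nu\le\tfrac12e+C'\nu ,$$
provided that $\varepsilon,\eta$ are small and $e$ is below a small constant $e_0$.

If $\nu$ is below a small constant, Theorem 5 supplies a start within $e_0$ of $f$, and the inequality can be iterated. Run $j$ sweeps for each $\rho$ in a finite cover. Among the results and the zero array, return the one of least residual. That residual is $O(2^{-j}+\nu)$, the zero array covering the case in which $\nu$ is not small. Theorem 4 completes the proof. ∎

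## 6. Conclusions

Under random phase illumination, an approximate solution agrees with the true field up to a classical ambiguity on most blocks of a fixed size (Theorem 1 and Lemma 1). Dividing by the illumination turns all these ambiguities into white noise (Theorem 2). One pattern therefore suffices for every object of bounded contrast with some correlation between distinct pixels (Theorems 3 and 5), and some such hypothesis is necessary (Remark 1).

For tightly framed objects, two patterns, or one if the object is real, give Lipschitz stability and geometric convergence at every image size beyond $n_0$ (Theorems 4 and 6). Explicit constants, sampling at or below the Nyquist rate, and Lipschitz stability without tightness remain open.

## Appendix A. Proof of Theorem 1

We use two classical facts about transforms of compactly supported distributions.

* *Theorem of supports* [14, Theorem 4.3.3]. The convex hull of the spectrum of a product is the sum of the convex hulls of the spectra of the factors.
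* *Division* [8], [14, §16.3]. Let $H,U$ be such transforms, with $\sup_{|z-x|\le1}|H(z)|\ge c(1+|x|)^{-C}$ for all real $x$. If $U/H$ is entire, then it is again such a transform.

**The sets $\mathcal G_r$.** Write $z=x+iy$ and $h(y)=\max_{\xi\in\operatorname{supp}\rho}\xi\cdot y$. The convex hull of $\operatorname{supp}\rho$ contains a ball, with center $\xi^1$ and radius $a$. Put $\ell=(d+2)^2$ and
$$D_r=\{z:\ |x|\le r,\ |y|\le(2\ell/a)\log r\}.$$
List the rational balls inside $(-\pi,\pi)^d$ that have positive $\rho$-mass. Let $\varphi_j(H)$ be the distribution of $H$ tested against a smooth bump supported in the $j$th ball. We choose it so that $\varphi_j$ has norm at most $1$ on $\mathcal H$ and $\mathbb E|\varphi_j(Z)|^2>0$. Define $\mathcal G_r$ by five conditions:

* (G1) $\|H\|_w\le r$;
* (G2) $|H|+|\nabla H|\ge r^{-\ell}e^{h(y)}$ on $D_r$;
* (G3) the inequality in (ii) holds;
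* (G4) $|H|\ge r^{-1/4}$ on at least half of the lattice points of $[0,r)^d$;
* (G5) $|\varphi_j(H)|\ge r^{-2}$ for each $j\le r$ with $\mathbb E|\varphi_j(Z)|^2\ge1/r$.

This set is bounded and weakly closed.

**Proof of (i).** By (2), it suffices to show that $Z$ satisfies each condition with a factor $2$ to spare, outside probability $Cr^{-1/2}$. We may assume that $r$ is large.

For (G1) and (G4) use Markov's inequality, and for (G5) a union bound. For (G3), note that
$$|\zeta Z+\zeta'\bar Z|_B^2\ge(|\zeta|^2+|\zeta'|^2)\Big(\sum_B|Z|^2-\Big|\sum_BZ^2\Big|\Big).$$
The two sums have means $|B|$ and $0$. Their variances are $O(|B|)$, because the covariance of $Z$ is square summable. Chebyshev's inequality applies.

For (G2), let $(u_0,u)\in\mathbb C^{d+1}$ be a unit vector. Then
$$\mathbb E|u_0Z+u\cdot\nabla Z|^2=\int|u_0-iu\cdot\xi|^2e^{2\xi\cdot y}\rho(\xi)\,d\xi .$$
Restrict the integral to a ball of radius $s$ about a point of $\operatorname{supp}\rho$ where $\xi\cdot y=h(y)$. By compactness such balls have mass bounded below in terms of $s$. The set where $|u_0-iu\cdot\xi|\le t$ has mass $O(t)$, since $\rho$ is bounded. So the integral is at least $c_se^{2h(y)-2s|y|}$. Taking $s$ small, the covariance matrix of $e^{-h(y)}(Z,\nabla Z)$ is at least $r^{-1}I$ on $D_r$.

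Next, $\mathbb E|Z(z)|^2\le e^{2h(y)}$. By Cauchy's estimates and Markov's inequality, outside probability $Cr^{-2}$ we have $|\nabla Z|+|\nabla^2Z|\le r^{d+1}e^{h(y)}$ within distance $1$ of $D_r$.

On that event, if (G2) with a factor $2$ fails, then $e^{-h(y)}|(Z,\nabla Z)|\le Cr^{-\ell}$ at some point of a fixed net of mesh $r^{-\ell-d-1}$ in $D_r$. The probability of this is at most
$$Cr^{2d(\ell+d+2)}\,(r^{1-2\ell})^{d+1}\le C/r .$$

**Irreducibility.** Let $H\in\mathcal G_r$ for all large $r$. Given $z$, apply (G2) with the smallest admissible $r$ for which $z\in D_r$. Since $h(y)\ge\xi^1\cdot y+a|y|$, we get
$$|H(z)|+|\nabla H(z)|\ge c(1+|x|)^{-\ell}e^{\xi^1\cdot y+a|y|/2}.\tag{10}$$
In particular the zero set $\Sigma_0$ is smooth.

Let $p,q\in\Sigma_0$. We connect them by the classical device of deforming along a pencil; the bound (10) keeps points from escaping to infinity. Since $d\ge2$, some nonconstant affine function $\Lambda$ vanishes at $p$ and $q$. Put $\psi(z)=e^{-i\xi^1\cdot z}\psi_0(sz)$, where $\psi_0$ is the transform of a smooth bump in the unit ball and $\psi_0(0)=1$. Take $s\le a/2$ so small that $\psi$ has no zero near the segment $[p,q]$.

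Let $\phi=\psi\Lambda$. By the Paley–Wiener estimates and (10),
$$|\phi|+|\nabla\phi|=o(|H|+|\nabla H|)\qquad(|z|\to\infty).$$
For $t\in\mathbb C$ let $\Sigma_t$ be the zero set of $H_t=H+t\phi$. It contains $p$ and $q$, and on it $|H|=|t\phi|$. Hence, for $t$ in a bounded set and $z\in\Sigma_t$ outside a fixed ball,
$$|\nabla H_t|\ge\tfrac12|\nabla H|>|\phi| .\tag{11}$$

The analytic set $\{(z,t):H_t=0,\ \nabla H_t=0\}$ therefore projects properly to the $t$-plane. By Remmert's theorem its image is analytic. The image omits $0$, so it is discrete. Join $0$ to a large $t_1$ by a smooth path $t(s)$ avoiding it. The equation
$$\dot z=-\dot t\,\phi\,\overline{\nabla H_t}\,/\,|\nabla H_t|^2$$
preserves $H_{t(s)}(z)=0$, and by (11) it has bounded speed on these zero sets. Its flow is a homeomorphism $\Sigma_0\to\Sigma_{t_1}$ fixing $p$ and $q$.

Near $[p,q]$, the set $\Sigma_{t_1}$ is given by $\Lambda+H/(t_1\psi)=0$. For large $t_1$, the implicit function theorem gives a unique small solution over each point of the segment, in a fixed complex direction transverse to $\{\Lambda=0\}$. These solutions form a path from $p$ to $q$ in $\Sigma_{t_1}$. So $\Sigma_0$ is connected.

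**Consequences.** By (G5), the spectrum of $H$ contains $\operatorname{supp}\rho$. By (10) and Cauchy's estimate, the division theorem applies to $H$.

Suppose $|G|=|H|$ on $\mathbb Z^d$. By sampling, $GG^*=HH^*$ on $\mathbb C^d$. One of $G,G^*$ vanishes on the connected manifold $\Sigma_0$, and so equals $\Theta H$ with $\Theta$ entire and $\Theta\Theta^*=1$. By the two facts above, the spectrum of $\Theta$ is a single point. Thus $\Theta$ is a polynomial times an exponential. It is unimodular on $\mathbb R^d$, so $\Theta=e^{i(\theta+\omega\cdot z)}$.

Suppose also that $G$ has spectrum in $Q_\rho$. Then so does $\widetilde G$, and one of the two is $e^{i(\theta+\omega\cdot z)}H$ for some real $\theta,\omega$. The spectrum of $H$ meets every face of $Q_\rho$, so $\omega=0$.

Finally let $Q_\rho=Q$. We claim that every $U\in\mathcal H$ vanishing on $\Sigma_0$ is a constant multiple of $H$. Indeed $U=\Theta H$, and the theorem of supports confines the spectrum of $\Theta$ to $\{0\}$. So $\Theta$ is a polynomial. If it were not constant, then $|\Theta|\ge cr$ on three quarters of the lattice points of $[0,r)^d$ for large $r$. Condition (G4) would give $\|U\|_w^2\ge cr^{1/2}$ for all large $r$, which is impossible.

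Now $\operatorname{Re}(G\bar H)=0$ on $\mathbb Z^d$ gives $GH^*+G^*H=0$, so $G$ or $H^*$ vanishes on $\Sigma_0$. By (G3), $H^*$ is not a multiple of $H$. Hence $G$ is. ∎

## Appendix B. Proof of Proposition 2

Proposition 1 handles the bounded part of a field in $V_i$. The rest lives on sparse sets, and we treat it one scale at a time. We work on the event (5) for both patterns. Constants $C$ do not depend on $R$ or $R_1$.

Let $[X]$ be the function equal to $|X|_B/|B|^{1/2}$ on each block $B$. Put $\|X\|_{(1)}=\|[X]\|_1$ and $\|X\|_{(\infty)}=\max[X]$. Then
$$\|X\|_1\le\|X\|_{(1)},\qquad|\langle X,Y\rangle|\le\|X\|_{(1)}\|Y\|_{(\infty)} .$$
Let $r_B$ be the least $r\in[R,R_1]$ for which $B$ is $r$-bad, with $r_B=0$ on good blocks. Let $t_k=t_0^{2^k}$, where $t_0$ is a large constant chosen before $R$.

For a unit vector $X\in V_i$, its *level $k$ part* $X_k$ is its restriction to the blocks with
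$$t_k<\max([X],r_B)\le t_k^2 .$$
By (5), the blocks of level $k$ or higher have density at most $Ct_k^{-1/2}$. So $\|X_k\|_{(1)}\le Ct_k^{-1/4}$. Only $O(\log\log N)$ levels occur.

The first lemma removes the small part of $X_k$ that can concentrate on few pixels of the object.

**Lemma 2.** *There is $\vartheta=\vartheta(d,\beta)$ such that, for large $R$, the following holds with probability at least $1-e^{-N^c}$. For every unit $X\in V_i$ and every $k$, with $t=t_k$, one can write $X_k=X_k'+X_k''$ so that*
$$\|X_k''\|\le CR^{-1/4}\|X_k\|,\qquad\|X''_k\|_{(1)}\le t^{-1/16},\qquad\|X''_k\|_{(\infty)}\le t^5,$$
*and $\|1_S\Phi^*X'_k\|\le Ct^{-1/16}$ for every $S\subset\mathcal N$ of density at most $t^{-2\vartheta}$.*

*Proof.* Write $F=F_i$. Let $P^{(k)}$ be $P_i$ restricted to the blocks with $r_B\le t^2$, so that $P^{(k)}X_k=X_k$. Let $\chi$ be the maximum of the $\chi_r$ over $R\le r\le\min(R_1,t^2)$, or $0$ if there is no such $r$.

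Fix a deterministic field $y$ with $\|y\|\le1$ and $[y]\le2t^4$. By Theorem 1(ii), $\|P^{(k)}y\|^2\le\Psi_1^2+\Psi_2$, where
$$\Psi_1^2=\frac4M\sum_B\frac{|\sum_By\bar F|^2+|\sum_ByF|^2}{|B|},\qquad\Psi_2=\frac1M\sum_B|y|_B^2\,\chi(F_B).$$
By Parseval's identity each squared sum in $\Psi_1^2$ has mean at most $\mu^2(M/N)|y|_B^2$. Hence $\mathbb E\Psi_1^2+\mathbb E\Psi_2\le CR^{-1/2}\|y\|^2$.

The function $\Psi_1$ is $Ct^4$-Lipschitz in $F$. The term $\Psi_2$ is present only if $R\le t^2$, and then (4) applies with $L$ a fixed power of $t$. So for some $q=q(d,\beta)$, outside probability $\exp(-t^{-q}N)$ up to a constant factor,
$$\|P^{(k)}y\|\le CR^{-1/4}\|y\|+C/t .\tag{12}$$

Put $\vartheta=q+2$, and let $\mathcal Z$ be the convex set of arrays on $\mathcal N$ with $\|z\|\le1$ and $\|z\|_1\le t^{-\vartheta}$. Let $\varpi$ be the piecewise linear function equal to $1$ on $[t^{1/8},t^4]$ and to $0$ outside $[t^{1/8}/2,2t^4]$. The map $z\mapsto y(z)=\varpi([\Phi z])\,\Phi z$ is $3$-Lipschitz. We claim that (12) holds for all $y(z)$ with $z\in\mathcal Z$.

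Deleting the entries of $z$ of modulus below $t^{\vartheta-2}$ changes it by at most $1/t$ and leaves at most $t^{-2q-2}N$ entries. If this number is less than $1$, the claim is trivial. Otherwise $\mathcal Z$ has a $(2/t)$-net of size $\exp(Ct^{-2q-2}N\log t)$, and $t^{-q}N\ge\sqrt N$. A union bound proves the claim.

The part of $\Phi z-y(z)$ where $[\Phi z]\le t^{1/8}$ pairs with $X_k$ to at most $t^{1/8}\|X_k\|_{(1)}\le Ct^{-1/8}$. The part where $[\Phi z]\ge t^4$ pairs to at most $t^{-4}\|X_k\|_{(\infty)}\le t^{-2}$. With $e=CR^{-1/4}\|X_k\|\le1/2$, we conclude that
$$|\langle X_k,\Phi z\rangle|\le e\|y(z)\|+Ct^{-1/8}\qquad(z\in\mathcal Z).$$

Let $\mathcal W$ be the compact convex set of fields with $\|W\|\le e$, $\|W\|_{(1)}\le t^{-1/16}$ and $\|W\|_{(\infty)}\le t^5$. Given $z$, take $W=0$ if $\|y(z)\|\le t^{-1/16}$. Otherwise take $W=e\,y(z)/\|y(z)\|$. This field lies in $\mathcal W$, because $\|y(z)\|_{(1)}\le2t^{-1/8}$ and $\|y(z)\|_{(\infty)}\le2t^4$, and it satisfies $\langle W,\Phi z\rangle\ge e\|y(z)\|$. In both cases
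$$\operatorname{Re}\langle X_k-W,\Phi z\rangle\le Ct^{-1/16}.$$
By the minimax theorem one $W\in\mathcal W$ serves for all $z\in\mathcal Z$. Take $X_k''=W$, and note that $\mathcal Z$ contains every unit array supported on $S$. ∎

For the remaining parts we use the randomness of $D$. The argument is Maurey's empirical method, as applied to Fourier matrices in [20].

**Lemma 3.** *Fix $q\ge1$. For every small enough $\alpha>0$ the following holds with probability at least $1-e^{-N^c}$, where $c$ does not depend on $\alpha$. If $\|X\|,\|Y\|\le2$ and $\|X\|_1,\|Y\|_1\le\alpha^4$, then $u=\Phi^*X$ and $v=\Phi^*Y$ satisfy*
$$|\langle Du,v\rangle|\le\alpha^{1/2}+\|1_Suv\|_1,\qquad S=\{|u|+|v|>\alpha^{-q}\}.$$

*Proof.* Put $U=(u,v):\mathcal N\to\mathbb C^2$. By a smooth dyadic partition of unity, write $u\bar v=\sum_s\psi_s(U)$, where $\psi_s$ is supported on $s/2\le|U|\le2s$, is bounded by $4s^2$, and is $Cs$-Lipschitz.

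The scales $s\le\alpha$ contribute at most $4\alpha^2$. The scales $s>2\alpha^{-q}$ contribute at most $\|1_Suv\|_1$. The scales $s>4\alpha^4\sqrt N$ contribute nothing, since $|u|,|v|\le\alpha^4\sqrt N$. There remain $O(\log(1/\alpha))$ scales, and it suffices to bound each contribution by $C\alpha$. Fix one of them.

The array $U$ is a convex combination of the $8M$ arrays
$$p\mapsto4\alpha^4\sqrt N\,i^je^{i\xi_p\cdot x}\,e_l\qquad(0\le j\le3,\ l=1,2,\ x\in\mathcal M).$$
Let $U'$ be the average of $K=\lceil C\alpha^6Ns^{-2}\log(1/\alpha)\rceil$ independent samples from this combination. The number inside the ceiling exceeds $1$.

By Hoeffding's inequality, $|U'(p)-U(p)|>\alpha s$ with probability at most $\alpha s^{-2}$. Choose an outcome for which these $p$ have density at most $\alpha s^{-2}$. The set $\{|U|\ge s/4\}$ has density at most $Cs^{-2}$. Therefore
$$\|\psi_s(U)-\psi_s(U')\|_1\le C\alpha,\qquad\|\psi_s(U')\|^2\le Cs^2 .$$

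There are at most $\binom{8M+K}{K}\le\exp(C\alpha^6Ns^{-2}\log^2(1/\alpha))$ possible arrays $U'$. For each one that obeys the second bound, Hoeffding's inequality in $D$ shows that the average of $D\psi_s(U')$ exceeds $\alpha$ in modulus with probability at most $4\exp(-c\alpha^2Ns^{-2})$. For small $\alpha$ the union bound succeeds. Finally,
$$\alpha^2Ns^{-2}\ge c\max(\alpha^{-6},\alpha^{2q+2}N)\ge cN^{3/(q+4)},$$
which gives the stated probability after summing over the scales. ∎

**The sparse parts.** Let $X\in V_1$ and $Y\in V_2$ be unit vectors. If $l\ge k+8$, then $|\langle X_k'',X_l''\rangle|\le t_k^5t_l^{-1/16}\le t_l^{-1/32}$. Hence for every set $I$ of levels,
$$\Big\|\sum_{k\in I}X_k''\Big\|^2\le CR^{-1/2}+C/t_0 ,\tag{13}$$
and the same holds for $Y$.

Apply Lemma 3 to $X_k'$ and $\sum_{l\ge k}Y'_l$, with $\alpha=t_k^{-1/80}$ and $q=80(\vartheta+1)$. Both fields have norm at most $2$ and $L^1$ norm at most $Ct_k^{-1/16}\le\alpha^4$. The set $S$ has density at most $16\alpha^{2q}\le t_k^{-2\vartheta}$, so Lemma 2 bounds its contribution. Thus
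$$\Big|\Big\langle A_1^*X_k',\,A_2^*\sum_{l\ge k}Y_l'\Big\rangle\Big|\le Ct_k^{-1/160}.$$
The same bound holds for $\sum_{l>k}X_l'$ and $Y_k'$.

Let $X^+,Y^+$ be the sums of all parts of $X,Y$ from some common level on. Summing over $k$ and using (13), we get
$$|\langle A_1^*X^+,A_2^*Y^+\rangle|\le C(R^{-1/4}+t_0^{-1/160})\le\varepsilon\tag{14}$$
once $t_0$ and $R$ are large.

**Conclusion.** Fix such a $t_0$ and put $k_0=0$. Given $k_j$, let $T_j$ be the constant of Proposition 1 for accuracy $\varepsilon$ and height $2t_{k_j}$. It does not depend on $R$. Choose $k_{j+1}>k_j$ with $T_jt_{k_{j+1}}^{-1/4}\le\varepsilon$. Stop at $J=\lceil\varepsilon^{-2}\rceil$. Take $R>t_{k_J}$ so large that (14) holds and Proposition 1 applies at all these heights.

For some $j<J$, the levels in $[k_j,k_{j+1})$ carry norm at most $2\varepsilon$ of both $X$ and $Y$. Discarding them changes $\Gamma(X,Y)$ by $O(\varepsilon)$. Write what remains as $X^-+X^+$ and $Y^-+Y^+$, where the plus parts consist of the levels $k\ge k_{j+1}$.

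The minus parts live on good blocks, because $R>t_{k_j}$. By Theorem 1(ii) they are patchworks of height $2t_{k_j}$. So $|\Gamma(X^-,Y^-)|\le\varepsilon$ by Proposition 1(c).

The plus parts live on sets of density at most $Ct_{k_{j+1}}^{-1/2}$. By Proposition 1(d), each of
$$\langle X^+,F_1\rangle,\quad\langle F_2,Y^+\rangle,\quad\langle A_2A_1^*X^-,Y^+\rangle,\quad\langle X^+,A_1A_2^*Y^-\rangle$$
is $O(\varepsilon)$. Together with (14), this gives $\Gamma(X,Y)=O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎
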